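\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A monotone Newton-Shamanskii iteration that keeps its order at null recurrence for M/G/1-type and GI/M/1-type Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-Shamanskii iteration is known to converge monotonically to the matrix $G$ of an M/G/1-type Markov chain with drift $\rho\neq1$, but it loses its fast convergence as $\rho$ approaches one. We add to each step a scalar multiple of one matrix, at the price of three extra solves with the derivative that has already been factorized. We assume finitely many blocks and an irreducible phase process with cycles that raise the level and cycles that lower it; this includes every nondegenerate case with $\rho=1$. From zero, or from any subsolution between zero and $G$, the corrected iterates increase to $G$ and dominate the uncorrected ones. With $n$ inner steps the order of convergence is $n+1$ for every drift, including $\rho=1$, and no aperiodicity or positivity of $G$ is needed. In exact arithmetic the error is at most $\varepsilon$ after $k_0+\lceil\log_{n+1}\log_2(1/\varepsilon)\rceil$ outer steps, where $k_0$ is bounded in terms of the size, the number and the smallest nonzero entry of the blocks, independently of $|1-\rho|$.

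\vspace{2mm} \noindent \textbf{Keywords}: Markov chains, Newton-Shamanskii iteration, Minimal nonnegative solution, Null recurrence, Order of convergence.
\end{abstract}

\section{Introduction}
We use the following notation. Inequalities between matrices or vectors are meant entry by entry, $e$ is the vector of ones, $I$ is the identity, $r(\cdot)$ is the spectral radius, and $\|\cdot\|$ is the maximum absolute row sum. The entries of $X\in\mathbb{R}^{m\times m}$ are written $X_\alpha$ with $\alpha=(i,j)$, and $E_\alpha$ is the matrix with a one in position $\alpha$ and zeros elsewhere. We put $\langle X,Y\rangle=\sum_\alpha X_\alpha Y_\alpha$ and identify linear maps on $\mathbb{R}^{m\times m}$ with matrices of order $m^2$.

Away from its boundary, an M/G/1-type Markov chain (MC) moves from phase $i$ to phase $j$ and changes its level by $v-1$ with probability $(A_v)_{ij}$. Throughout, $A_0,\ldots,A_N$ are nonnegative $m\times m$ matrices whose sum $A$ is irreducible and stochastic. The analysis of the chain rests on the minimal nonnegative solution $G$ of
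\begin{equation}\label{eqG}
X=\sum_{v=0}^N A_vX^v,
\end{equation}
and that of a GI/M/1-type MC on the minimal nonnegative solution $R$ of
\begin{equation}\label{eqR}
X=\sum_{v=0}^N X^vA_v;
\end{equation}
see \cite{BLM,Neuts}. With $p>0$ the stationary probability vector of $A$, the drift is $\rho=p^T\sum_{v=1}^N vA_ve$. The null recurrent case is $\rho=1$.

The \emph{phase graph} has an edge from $i$ to $j$ of \emph{displacement} $v-1$ whenever $(A_v)_{ij}>0$. We call the MC \emph{two-sided} if this graph has a closed walk of positive total displacement and one of negative total displacement. The numbers $p_i(A_v)_{ij}$ form a positive circulation on the graph, so $\rho-1$ is a combination of the displacements of all simple cycles with positive coefficients. Hence a chain with $\rho=1$ is two-sided, except in the degenerate case where every cycle has displacement zero and the level stays bounded.

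Newton's iteration for Eq.~\eqref{eqG} was analysed by Latouche \cite{Latouche}, and a fast implementation is due to P\'erez, Telek and Van Houdt \cite{PTV}. The Newton-Shamanskii iteration uses each derivative for several steps. P.-C. Guo \cite[Theorem 5.2]{Guo} proved that it converges monotonically to $G$ when $\rho\neq1$; an earlier theorem of this kind for Riccati equations is in \cite{CHGuo}. At $\rho=1$ the derivative at $G$ is singular. Convergence results for Newton's iteration that allow this are given in \cite{EKL,EWY,SSK,SEY}, and the rate they guarantee in the singular case is linear. In particular, the worst-case number of steps in \cite{SEY} grows like $\log(1/\varepsilon)$ for accuracy $\varepsilon$.

Two remedies for the singularity are known. One lengthens the step \cite{GuoLan,Kelley,SSK}, relying on the behaviour of the error near the solution. The other is the shift technique \cite{BLM,HMR}, which restores the quadratic convergence of cyclic reduction when $z=1$ is the only zero of $\det(zI-\sum_vA_vz^v)$ on the unit circle. The shifted coefficients are in general not all nonnegative, so the usual monotone theory of Newton's iteration does not apply to them. The closest precedent for our result is by Bini, Iannazzo and Poloni \cite{BIP}. For a special Riccati equation from transport theory they found a shift that preserves the sign structure, so that Newton's iteration is quadratic in the critical case.

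In this paper the equation is left unchanged, and each Newton-Shamanskii step is lengthened by an amount that provably does not pass $G$. For two-sided chains of any drift we prove the following.
\begin{itemize}
\item The corrected iterates increase to $G$ and dominate those of \cite{Guo} (Theorem \ref{thm1}). The theorem also shows that, for these chains, the result of \cite{Guo} needs neither $\rho\ne1$ nor its $M$-matrix hypothesis on the initial guess.
\item With $n$ inner steps the order is $n+1$, even at $\rho=1$. The error constant and the length of the initial phase have explicit bounds that do not involve $|1-\rho|$ (Theorem \ref{thm2}). The number of outer steps therefore grows like $\log\log(1/\varepsilon)$.
\end{itemize}
To our knowledge, no earlier Newton-type iteration for Eq.~\eqref{eqG} has been proved to be both globally monotone and superlinear at null recurrence. Nondegenerate chains that are not two-sided have $\rho\neq1$ and are covered by \cite{Guo}.

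Section 2 describes the iteration, and Section 3 transfers it to Eq.~\eqref{eqR}. The proofs are in Section 4. Section 5 gives an example showing that the order is exact and that the correction is needed, and Section 6 concludes.

\section{Corrected Newton-Shamanskii Iteration}
Write
\[
\cA(X)=\sum_{v=0}^NA_vX^v,\qquad \cG(X)=\cA(X)-X,\qquad S_i(X)=\sum_{v=i}^NA_vX^{v-i}.
\]
The Fr\'echet derivative of $\cA$ at $X$ is
\[
J_XZ=\sum_{j=0}^{N-1}S_{j+1}(X)ZX^j,
\]
so that $\cG'_X=J_X-I$. We also need
\[
M(X)=\sum_{i=1}^NS_i(X)=\sum_{v=1}^NA_v\sum_{j=0}^{v-1}X^j,\qquad
\varphi(X)=p^TM(X)e,\qquad \omega(Z)=p^TZe .
\]
The correction uses the fact that $\varphi(G)=\min\{1,\rho\}$ is known in advance (Lemma \ref{leminv}).

Let $\Omega=\{\alpha:G_\alpha>0\}$. The entry $\cA(X)_\alpha$ is a sum of monomials
\begin{equation}\label{mono}
(A_v)_{i_0i_1}X_{i_1i_2}\cdots X_{i_vi_{v+1}},\qquad \alpha=(i_0,i_{v+1}).
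\end{equation}
A monomial is \emph{active} if it is positive at $X=G$. For $\alpha,\gamma\in\Omega$ we write $\alpha\to\gamma$ if $X_\gamma$ is a factor of an active monomial of $\cA(X)_\alpha$. An index in $\Omega$ is a \emph{pivot} if all of $\Omega$ can be reached from it along arrows. A two-sided chain has a pivot (Lemma \ref{lemgraph}), and we fix one, $\pi$. Both $\Omega$ and $\pi$ are found once from the zero pattern of the blocks. The iteration $X\leftarrow\cA(X)$ from zero, in Boolean arithmetic, gives $\Omega$ in at most $m^2$ rounds, and a graph search then gives $\pi$.

Choose $G_0$ and integers $n_k\geq1$. The outer step $k=0,1,\ldots$ has two parts.

\medskip\noindent\emph{Preparation.} Put $L=G_{k,0}=G_k$. If $\cG(L)=0$, stop and regard all later iterates as equal to $L$. Otherwise let $V=(I-J_L)^{-1}$, and let $\theta\ge1$ be the least number with
\begin{equation}\label{theta}
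(I+L+\cdots+L^i)e\leq\theta L^ie,\qquad 0\leq i\leq N-2 .
\end{equation}
Define the matrices $\Lambda$ and $\Gamma$ by requiring, for all $Z$,
\begin{equation}\label{LamGam}
\langle\Lambda,Z\rangle=(VZ)_\pi,\qquad
\langle\Gamma,Z\rangle=\varphi'_L(VZ)+\theta\,\omega(Z),
\end{equation}
and put
\begin{equation}\label{Wt}
W=\frac{VE_\pi}{\Lambda_\pi},\qquad t=\min_{\alpha\in\Omega}\frac{\Lambda_\alpha}{\Gamma_\alpha}.
\end{equation}
If no $\theta$ satisfies \eqref{theta}, omit $\Gamma$ and put $t=0$.

\medskip\noindent\emph{Inner steps.} For $s=1,\ldots,n_k$, put $X=G_{k,s-1}$ and compute
\begin{align}
Y&=X+V\cG(X),\label{stepY}\\
d&=\min\{1,\rho\}-\varphi(X)-\varphi'_L(Y-X),\label{stepd}\\
G_{k,s}&=Y+\sigma W,\qquad \sigma=\max\{td,\;X_\pi-Y_\pi\}.\label{stepX}
\end{align}
Finally set $G_{k+1}=G_{k,n_k}$.

\medskip
Taking $G_{k,s}=Y$ gives the iteration of \cite{Guo}, which we call \emph{uncorrected}. The number $d$ measures how far $Y$ falls short of $G$. The ratio $t$, which is of Collatz-Wielandt type, turns it into a lower bound for the single entry $(G-Y)_\pi$, and $W$ passes the gain on to the other entries.

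Applying $V$ means solving an equation of the form $\sum_jB_jZL^j=E$. The Schur method of \cite{PTV} takes $O(m^4+Nm^3)$ operations for the factorizations and $O(Nm^3)$ for each right-hand side. The matrix $W$ needs one such solve, while $\Lambda$ and $\Gamma$ need one transposed solve each, with the same factorizations. The remaining extra work is $O(Nm^2)$ for $\theta$, for the gradient of $\varphi$ at $L$, and for each inner step. Thus an outer step has the same order of cost as an uncorrected one.

\section{The Case of GI/M/1-Type Markov Chains}
Eq.~\eqref{eqR} is treated through Ramaswami's dual \cite{Ram}. Let $D_p=\operatorname{diag}(p)$ and $\widehat A_v=D_p^{-1}A_v^TD_p$. The sum of these blocks is irreducible and stochastic. Their phase graph is that of the $A_v$ with the edges reversed and the displacements kept, so two-sidedness is preserved. The order-preserving bijection $X\mapsto D_p^{-1}X^TD_p$ maps the solutions of $X=\sum_v\widehat A_vX^v$ onto those of Eq.~\eqref{eqR}, and hence maps the minimal solution $\widehat G$ to $R$.

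If $\widehat G_k$ are the corrected iterates for the dual blocks and $R_k=D_p^{-1}\widehat G_k^TD_p$, then
\[
\|R-R_k\|\leq\frac{\|\widehat G-\widehat G_k\|}{\min_ip_i}.
\]
Theorems \ref{thm1} and \ref{thm2}, applied to the dual blocks, therefore give monotone convergence to $R$ and the same error bounds up to this factor.

\section{Convergence Analysis}
In this section the MC is two-sided and $\rho$ is arbitrary.

\subsection{Preliminary}
We recall some standard facts \cite{BLM,Neuts}. The iterates of $X\leftarrow\cA(X)$ from zero increase to $G$, so $G\leq X$ whenever $X\geq0$ and $\cA(X)\leq X$. Moreover $Ge\leq e$. For the chain without boundary started at level $0$ in phase $i$, the entry $(G^n)_{ij}$ is the probability that level $-n$ is reached and is first entered in phase $j$.

For a matrix $J\geq0$, the matrix $I-J$ is a nonsingular $M$-matrix exactly when $r(J)<1$. In that case it has a nonnegative inverse, and so do its principal submatrices \cite{Varga}.

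If $0\leq L\leq X\leq X'$, then $u\mapsto J_{X+u(X'-X)}(X'-X)$ is a polynomial with nonnegative coefficients, so it is increasing and convex on $[0,1]$. Integration gives
\begin{equation}\label{convex}
J_L(X'-X)\leq\cA(X')-\cA(X)\leq\tfrac12(J_X+J_{X'})(X'-X).
\end{equation}

Let $\nu$ be the smallest nonzero entry of $A_0,\ldots,A_N$ and $G$, and put
\begin{equation}\label{K}
K=(2/\nu)^{Nm^2}.
\end{equation}
Two-sidedness implies $N\geq2$. It also implies $\nu\leq1/2$, since otherwise the phase graph is a single cycle. Together with irreducibility this gives
\begin{equation}\label{Kfacts}
K\geq4^{Nm^2}\geq4N^2m^4\geq16,\qquad p_i\geq\nu^{m-1}/m\geq1/K .
\end{equation}

Let $0\leq X\leq G$ and $\Delta=G-X$. An active monomial containing $X_\gamma$ decreases by at least $\nu^N\Delta_\gamma$ when $G$ is replaced by $X$. Since $\Delta=\cG(X)+\cA(G)-\cA(X)$, it follows that
\begin{equation}\label{prop}
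\Delta_\alpha\geq\nu^N\Delta_\gamma\qquad\text{if }\alpha\to\gamma\text{ and }\cG(X)_\alpha\geq0 .
\end{equation}

The first lemma contains all that we need about the zero pattern.

\begin{lemma}\label{lemgraph}
The following statements hold.
\begin{itemize}
\item[(a)] A pivot exists.
\item[(b)] Some active monomial has two factors, in different positions, whose indices are pivots.
\item[(c)] For every phase $l_0$ there are phases $l_1,\ldots,l_b$, $b\geq1$, such that all $(l_{a-1},l_a)$ lie in $\Omega$ and $(l_{b-1},l_b)$ is a pivot. In particular, $Ge>0$.
\end{itemize}
\end{lemma}
\begin{proof}
A \emph{passage} of type $(i,j)$ is a walk from $i$ to $j$ in the phase graph that has displacement $-1$ and whose proper initial segments have nonnegative displacement. Thus $\Omega$ is the set of types of passages. The level falls by at most one in a step. So a passage whose first edge has displacement $v-1$ consists of that edge and $v$ consecutive passages, its \emph{children}, and this decomposition corresponds to an active monomial.

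Suppose that one passage is a proper segment of another. They cannot start together, so the first edge of the shorter one lies in a child of the longer one. It starts at or above the initial level of that child, so it ends no later than the child and is contained in it. By induction, if a passage of type $\alpha$ contains one of type $\gamma$, then $\gamma$ can be reached from $\alpha$ along arrows.

Next, every finite walk $w$ is a segment of some passage. A closed walk of positive displacement, started at a suitable point, never goes below its initial level. Repeat it many times, go to the start of $w$, follow $w$, go to a closed walk of negative displacement, and repeat that walk. Stop when the total displacement first equals $-1$. With enough initial repetitions this happens after the end of $w$.

By irreducibility there is a walk containing a passage of every type. Let $\tau$ be a passage containing this walk. The type of any passage containing $\tau$ is a pivot, which proves (a).

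For (b), take a shortest passage containing two nonoverlapping copies of $\tau$. Each copy lies in a child, and by minimality these two children are different. Both have pivots as their types.

For (c), go from $l_0$ to the start of $\tau$, follow $\tau$, then go to a closed walk of negative displacement and repeat it forever. This infinite walk is a concatenation of passages, and by the argument used for children one of them contains $\tau$.
\end{proof}

For $0<z<1$, let $H_z$ be the minimal nonnegative solution of $X=z\cA(X)$, obtained by iteration from zero. Then
\begin{equation}\label{Hz}
H_z\leq G,\qquad H_ze\leq ze,\qquad \cG(H_z)=(1-z)\cA(H_z)\geq0 .
\end{equation}
As $z$ increases to one, $H_z$ increases to a solution of Eq.~\eqref{eqG}, which must be $G$. The next lemma is essentially known from the factorization theory in \cite[Chapter 4]{BLM}. We include a direct proof.

\begin{lemma}\label{leminv}
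We have $p^TM(G)\leq p^T$ and $\varphi(G)=\min\{1,\rho\}$. Moreover,
\begin{equation}\label{contr}
\omega(J_XZ)\leq\omega(Z)\qquad\text{for }0\leq X\leq G,\ Z\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $h(X)=p^T(I-M(X))$. From $M(X)(I-X)=A-\cA(X)$ we get
\[
h(X)(I-X)=p^T\cG(X).
\]
By \eqref{Hz}, $h(H_z)=p^T\cG(H_z)(I-H_z)^{-1}\geq0$, so in the limit $h:=h(G)\geq0$. This is the first claim. It gives \eqref{contr}, because $\omega(J_XZ)\leq p^TM(G)Ze$.

Now $\varphi(G)\leq1$ since $h\geq0$, and $\varphi(G)\leq\rho$ since $Ge\leq e$. If $h=0$, then $\varphi(G)=1$. Otherwise choose $l$ with $h_l>0$. As $hG=h$, we have $h(e-G^ne)=0$ and hence $(G^ne)_l=1$ for all $n$. So from phase $l$ the level is almost surely unbounded below. Every phase is visited from $l$ with positive probability, so the Markov property gives $Ge=e$. Then $\varphi(G)=\rho$.
\end{proof}

\subsection{Monotone convergence}
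The correction may make one entry of the residual negative, so we work with a class wider than the subsolutions. Call $X$ \emph{admissible} if
\[
0\leq X\leq G,\qquad X_\pi<G_\pi,\qquad \cG(X)_\alpha\geq0\quad\text{for all }\alpha\neq\pi .
\]

\begin{lemma}\label{lemM}
(a) If $0\leq X\leq G$, $\cG(X)\geq0$ and $X\neq G$, then $X$ is admissible.

(b) If $X$ is admissible, then $I-J_X$ is a nonsingular $M$-matrix.
\end{lemma}
\begin{proof}
Let $\Delta=G-X$. In (a), $\Delta_\gamma>0$ for some $\gamma\in\Omega$. Applying \eqref{prop} along a path from $\pi$ to $\gamma$ gives $\Delta_\pi>0$.

For (b), we first show that $r(X)<1$. Applying \eqref{prop} along a simple path ending at $\pi$ gives $\Delta_\alpha>0$ for every pivot $\alpha=(i,j)$, and so $(Xe)_i<1$. In the sequence of Lemma \ref{lemgraph}(c), let $l_a$ be the first phase with $(Xe)_{l_a}<1$. The rows $l_0,\ldots,l_{a-1}$ of $X$ sum to one and therefore equal those of $G$. Thus, in the graph of the substochastic matrix $X$, every phase leads to a row with sum less than one. Hence $r(X)<1$.

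Next let $U=S_1(G)$, so that $G=A_0+UG$. The matrix $G'=\sum_{i\geq0}U^iA_0$ satisfies $G'\leq G$ and $\cA(G')\leq A_0+UG'=G'$, so $G'=G$. Therefore $U^nG=G-\sum_{i<n}U^iA_0\to0$. Since $Ge>0$, we obtain $r(U)<1$.

Suppose that $\lambda=r(J_X)\geq1$, and choose $Z\geq0$, $Z\neq0$, with $J_XZ=\lambda Z$. The vector $y=(I-X)^{-1}e>0$ satisfies $X^jy\leq y-e$ for $j\geq1$. By Lemma \ref{leminv},
\[
p^TZy\leq\sum_{j=0}^{N-1}p^TS_{j+1}(X)ZX^jy\leq p^TZy-\sum_{j=1}^{N-1}p^TS_{j+1}(X)Ze .
\]
So $S_{j+1}(X)Z=0$ for $j\geq1$, and $S_1(X)Z=\lambda Z$. This contradicts $r(S_1(X))\leq r(U)<1$.
\end{proof}

In the lemmas that follow, $L$ is admissible, $X\geq L$, and $X$ is admissible or equal to $G$. We use the quantities \eqref{theta}--\eqref{stepX} and write $X^+=Y+\sigma W$. By Lemma \ref{lemM}, $V=\sum_{i\ge0}J_L^i\geq0$, so $\Lambda_\pi\geq1$, $W\geq0$ and $W_\pi=1$. Deleting row and column $\pi$ from $I-J_L$ leaves a matrix with a nonnegative inverse. Therefore
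\begin{equation}\label{maxp}
Z_\pi\geq0\ \text{ and }\ ((I-J_L)Z)_\alpha\geq0\ \text{ for all }\alpha\neq\pi\quad\Longrightarrow\quad Z\geq0 .
\end{equation}
For $Z\geq0$ we define $Z^\circ$ and $\xi(Z)$ by
\begin{equation}\label{split}
VZ=Z^\circ+\langle\Lambda,Z\rangle W,\qquad \xi(Z)=\langle\Lambda,Z\rangle/\Lambda_\pi .
\end{equation}
Then
\begin{equation}\label{split2}
Z^\circ_\pi=0,\qquad (I-J_L)Z^\circ=Z-\xi(Z)E_\pi,\qquad Z^\circ\geq0,
\end{equation}
where the inequality comes from \eqref{maxp}. This is the familiar decomposition of a Green function at a taboo state.

The following lemma relates the computable number $d$ to the error of $Y$.

\begin{lemma}\label{lemQ}
Let $Q=\cA(G)-\cA(X)-J_L(G-X)$. Then
\begin{itemize}
\item[(a)] $G-Y=VQ$, $\;0\leq Q\leq G$, and $\|Q\|\leq N^2\|G-L\|\,\|G-X\|$;
\item[(b)] $d\geq\varphi'_L(VQ)\geq0$;
\item[(c)] $d\leq\langle\Gamma,Q\rangle-\omega(Q)$, provided that $\theta$ exists.
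\end{itemize}
\end{lemma}
\begin{proof}
With $\Delta=G-X$ we have $(I-J_L)(G-Y)=\Delta-J_L\Delta-\cG(X)=Q$. Also $Q\leq\cA(G)=G$. Put
\[
F_j=G^j-X^j-\sum_{i=0}^{j-1}L^{j-1-i}\Delta L^i ,
\]
so that $F_0=F_1=0$ and $Q=\sum_vA_vF_v$. For $j\geq2$,
\[
C_j:=F_j-F_{j-1}L=(G^{j-1}-L^{j-1})\Delta+(G^{j-1}-X^{j-1})(X-L)\geq0 .
\]
The matrices $L$, $X$ and $G$ have norm at most one, so $\|C_j\|\leq2(j-1)\|G-L\|\|\Delta\|$. Hence $F_v=\sum_{j=2}^vC_jL^{v-j}$ is nonnegative and has norm at most $v(v-1)\|G-L\|\|\Delta\|$. Since $A$ is stochastic, (a) follows.

By Lemma \ref{leminv} and the identity $Y-X=\Delta-VQ$,
\begin{equation}\label{drem}
d-\varphi'_L(VQ)=\varphi(G)-\varphi(X)-\varphi'_L(\Delta)=\sum_{v=1}^Np^TA_v\sum_{j=0}^{v-1}F_je\geq0 ,
\end{equation}
which proves (b). Finally, \eqref{theta} gives
\[
\sum_{j=0}^{v}F_je=\sum_{j=2}^vC_j(I+L+\cdots+L^{v-j})e\leq\theta F_ve .
\]
So the quantity in \eqref{drem} is at most $(\theta-1)\omega(Q)$, and this is (c).
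\end{proof}

\begin{lemma}\label{lemstep}
The following statements hold, and remain true if $t$ is replaced by zero.
\begin{itemize}
\item[(a)] $X\leq X^+\leq G$ and $\cA(X)\leq X^+$.
\item[(b)] $X^+$ is admissible or equal to $G$. If $\sigma=0$, then $\cG(X^+)\geq0$.
\item[(c)] Let $0\leq\tilde L\leq\tilde X\leq X$, $\tilde L\leq L$ and $0<z\leq1$. The solution $\tilde Y$ of
$\tilde Y=z\cA(\tilde X)+zJ_{\tilde L}(\tilde Y-\tilde X)$ satisfies $\tilde Y\leq X^+$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\sigma\geq td\geq0$ and
\begin{equation}\label{stepid}
(I-J_L)(X^+-X)=\cG(X)+(\sigma/\Lambda_\pi)E_\pi .
\end{equation}
The choice of $\sigma$ ensures $X^+_\pi\geq X_\pi$, so $X^+\geq X$ by \eqref{maxp}. Then \eqref{stepid} yields
\begin{equation}\label{stepineq}
X^+\geq\cA(X)+J_L(X^+-X)\geq\cA(X).
\end{equation}
Let $q=(G-Y)_\pi=\langle\Lambda,Q\rangle\geq0$. Since $Q\geq0$ vanishes outside $\Omega$, Lemma \ref{lemQ}(c) and \eqref{Wt} give the first of the relations
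\begin{equation}\label{sigq}
td\leq q-t\,\omega(Q),\qquad X_\pi-Y_\pi=q-(G-X)_\pi .
\end{equation}
(The first relation is trivial if $t=0$.) Thus $\sigma\leq q$, and by \eqref{split}
\begin{equation}\label{error}
G-X^+=Q^\circ+(q-\sigma)W\geq0 .
\end{equation}
This proves (a).

By \eqref{stepid} and \eqref{convex},
\[
\cG(X^+)+(\sigma/\Lambda_\pi)E_\pi=\cA(X^+)-\cA(X)-J_L(X^+-X)\geq0 .
\]
If $\sigma=0$, then (b) follows from Lemma \ref{lemM}(a). If $\sigma>0$, then $q>0$, so $Q\neq0$ and $X\neq G$. Hence $\omega(Q)>0$ and $X_\pi<G_\pi$, and \eqref{sigq} shows that $\sigma<q$, whether $t$ is zero or positive. Therefore $X^+_\pi<G_\pi$, and $X^+$ is admissible.

For (c), note that $r(zJ_{\tilde L})\leq r(J_L)<1$. From \eqref{stepineq} and \eqref{convex},
\[
X^+\geq\cA(X)+J_{\tilde L}(X^+-X)\geq\cA(\tilde X)+J_{\tilde L}(X^+-\tilde X).
\]
The last expression is nonnegative, so the inequality persists when it is multiplied by $z$. Hence $(I-zJ_{\tilde L})(X^+-\tilde Y)\geq0$, and $X^+\geq\tilde Y$.
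\end{proof}

We can now prove monotone convergence without a condition on the drift.

\begin{theorem}\label{thm1}
Let the MC be two-sided, with any drift, and let $G_0$ satisfy
\begin{itemize}
\item[(i)] $\cG(G_0)\geq0$,
\item[(ii)] $0\leq G_0\leq G$.
\end{itemize}
For any integers $n_k\geq1$, the corrected iterates are well defined, satisfy $G_{k,s-1}\leq G_{k,s}\leq G$, and converge to $G$. The same holds for the uncorrected iterates $\tilde G_{k,s}$ with the same $G_0$ and $n_k$, and $\tilde G_{k,s}\leq G_{k,s}$ for all $k$ and $s$.
\end{theorem}
\begin{proof}
By Lemma \ref{lemM}(a), $G_0$ is admissible or equal to $G$. By Lemmas \ref{lemM}(b) and \ref{lemstep} and induction, each iterate is well defined, is admissible or equal to $G$, and is at least its predecessor. Since $G_{k+1}\geq\cA(G_k)$, the sequence lies between $G$ and the iterates of $\cA$ from zero. It therefore converges to $G$.

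The same argument applies with $t$ replaced by zero. In that case $\cG(X)\geq0$ gives $Y\geq X$, hence $\sigma=0$ and $\cG(X^+)\geq0$. So the iteration with $t=0$ is the uncorrected one. The comparison is trivial once $G_k=G$. Before that it follows by induction from Lemma \ref{lemstep}(c), with $z=1$, $\tilde L=\tilde G_{k,0}$ and $\tilde X=\tilde G_{k,s-1}$.
\end{proof}

\subsection{Order of convergence}
At null recurrence $V$ is unbounded as $L$ approaches $G$. The next lemma shows that the unbounded part of $V$ lies along $W$. The lemma after it shows that the correction removes this part.

\begin{lemma}\label{lembounds}
Suppose that $L\geq G/2$. Then
\begin{itemize}
\item[(a)] if $Z\geq0$ vanishes outside $\Omega$, then $\xi(Z)\leq K\|Z\|$ and every entry of $Z^\circ$ is at most $K^2\|Z\|$;
\item[(b)] every entry of $W$ is at most $K$, and $\kappa:=\varphi'_L(W)\geq K^{-3}$;
\item[(c)] $\theta$ exists and $t\geq(\kappa+K^4/\Lambda_\pi)^{-1}$.
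\end{itemize}
\end{lemma}
\begin{proof}
If $\alpha\to\gamma$, then $(J_L)_{\alpha\gamma}\geq(\nu/2)^N$. The product of these entries along a simple path is therefore at least $1/K$. Since $J_LG\leq NG$, the maps $J_L$ and $V$ preserve the matrices that vanish outside $\Omega$. In particular $W$ and $Z^\circ$ vanish there.

(a) Apply $\omega$ to the equation in \eqref{split2}. By \eqref{contr}, $\xi(Z)\omega(E_\pi)\leq\omega(Z)\leq\|Z\|$, and $\omega(E_\pi)\geq1/K$ by \eqref{Kfacts}. This bounds $\xi(Z)$. The same equation gives
\[
(J_LZ^\circ)_\pi\leq\xi(Z),\qquad (J_LZ^\circ)_\gamma\leq Z^\circ_\gamma\quad(\gamma\neq\pi).
\]
Using these inequalities along a simple path from $\pi$ to $\alpha\in\Omega\setminus\{\pi\}$, we get $Z^\circ_\alpha\leq K\xi(Z)$.

(b) We have $W\geq J_LW$ and $W_\pi=1$. A simple path from $\pi$ to $\alpha$ gives $W_\alpha\leq K$. If $\alpha$ is a pivot, a simple path from $\alpha$ to $\pi$ gives $W_\alpha\geq1/K$. By Lemma \ref{lemgraph}(b) there is an active monomial \eqref{mono} in which $(i_a,i_{a+1})$ is a pivot for some $1\le a<v$. The polynomial $\varphi$ has nonnegative coefficients and contains the term
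\[
p_{i_0}(A_v)_{i_0i_1}X_{i_1i_2}\cdots X_{i_ai_{a+1}} .
\]
Differentiating its last factor gives $\kappa\geq p_{i_0}(\nu/2)^NW_{i_ai_{a+1}}\geq K^{-3}$.

(c) Since $Ge>0$, we have $Le\geq(\nu/2)e$. So $\theta$ exists and $\theta\leq N(2/\nu)^N\leq K^2$. Row $\pi$ of the identity $V=I+VJ_L$ gives $\Lambda_\gamma\geq\Lambda_\alpha(J_L)_{\alpha\gamma}$, and hence $\Lambda_\alpha\geq\Lambda_\pi/K$ for all $\alpha\in\Omega$. Also $\varphi'_L(Z)\leq N^2\|Z\|$ for all $Z$. For $\alpha\in\Omega$ we now obtain from \eqref{split}, (a) and \eqref{Kfacts}
\begin{align*}
\Gamma_\alpha&=\kappa\Lambda_\alpha+\varphi'_L(E_\alpha^\circ)+\theta\,\omega(E_\alpha)
\leq\kappa\Lambda_\alpha+(N^2m+1)K^2\\
&\leq\kappa\Lambda_\alpha+K^3\leq(\kappa+K^4/\Lambda_\pi)\Lambda_\alpha .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lemorder}
We have $\|G-X^+\|\leq K^{10}\|G-L\|\,\|G-X\|$.
\end{lemma}
\begin{proof}
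If $\|G-L\|\geq K^{-10}$, this follows from $X\leq X^+\leq G$. Otherwise $\|G-L\|\leq\nu/2$, so $L\geq G/2$ and Lemma \ref{lembounds} applies. Let $q=\langle\Lambda,Q\rangle$ as before. Since $VQ\geq qW$, Lemma \ref{lemQ}(b) gives $d\geq\kappa q$. Therefore
\[
q-\sigma\leq q(1-t\kappa)\leq\frac{K^4q}{\kappa\Lambda_\pi}=\frac{K^4\xi(Q)}{\kappa}\leq K^8\|Q\| .
\]
By \eqref{error}, every entry of $G-X^+$ is at most $(K^2+K^9)\|Q\|$. Lemma \ref{lemQ}(a) then gives
\[
\|G-X^+\|\leq2mN^2K^9\|G-L\|\,\|G-X\|,
\]
and $2mN^2\leq K$ by \eqref{Kfacts}.
\end{proof}

It remains to bound the number of steps taken before this estimate becomes effective. The second half of the next proof adapts the cone vector argument of Esparza, Kiefer and Luttenberger \cite{EKL}.

\begin{lemma}\label{lemglobal}
Under the hypotheses of Theorem \ref{thm1}, $\|G-G_k\|\leq K^32^{-k/3}$ for all $k\geq0$.
\end{lemma}
\begin{proof}
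Fix $0<z<1$. Let $H=H_z$ and $\Delta=G-H$, and let $\mu$ be the largest entry of $\Delta$. By \eqref{Hz} and \eqref{prop}, $\Delta_\alpha\geq\mu/K$ for every pivot $\alpha$. By \eqref{Hz} and \eqref{contr},
\[
1-z\geq\omega(\cG(H))=\omega\bigl(\Delta-\cA(G)+\cA(H)\bigr)\geq\omega\bigl(J_G\Delta-\cA(G)+\cA(H)\bigr).
\]
Only active monomials contribute to the last matrix. Consider one with factors $X_{\gamma_1},\ldots,X_{\gamma_v}$, and put $u_a=\Delta_{\gamma_a}/G_{\gamma_a}\in[0,1]$. Its contribution is its value at $G$ multiplied by
\[
\sum_au_a-1+\prod_a(1-u_a).
\]
This expression vanishes at $u=0$ and is nondecreasing in each $u_a$. So it is nonnegative, and it is at least $u_au_b$ for any $a\neq b$. The monomial of Lemma \ref{lemgraph}(b) thus contributes at least $\nu^N(\mu/K)^2\geq K^{-3}\mu^2$. With $p_i\geq1/K$ we get $\mu^2\leq K^4(1-z)$, so
\begin{equation}\label{holder}
\|G-H\|\leq mK^2\sqrt{1-z}.
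\end{equation}

By \eqref{contr}, the series $D=\sum_{i\geq0}(zJ_H)^iH$ converges and $\omega(D)\leq1/(1-z)$. Hence
\[
D\geq H,\qquad zJ_HD\leq D,\qquad \|D\|\leq K/(1-z).
\]
We claim that $H-G_k\leq2^{-k}D$. This is clear for $k=0$, and also once $G_k=G$. Assume it for some $k$ with $G_k\neq G$, and let $\tilde X$ be the entrywise minimum of $G_k$ and $H$. Then $0\leq H-\tilde X\leq2^{-k}D$. Lemma \ref{lemstep}(c), with $L=X=G_k$ and $\tilde L=\tilde X$, gives a matrix $\tilde Y\leq G_{k+1}$. By \eqref{convex},
\begin{align*}
(I-zJ_{\tilde X})(H-\tilde Y)&=z\bigl(\cA(H)-\cA(\tilde X)-J_{\tilde X}(H-\tilde X)\bigr)\\
&\leq\tfrac z2(J_H-J_{\tilde X})(H-\tilde X)\\
&\leq2^{-k-1}z(J_H-J_{\tilde X})D\leq2^{-k-1}(I-zJ_{\tilde X})D .
\end{align*}
Multiplying by the nonnegative inverse of $I-zJ_{\tilde X}$ proves the claim for $k+1$.

The claim and \eqref{holder} give
\[
\|G-G_k\|\leq mK^2\sqrt{1-z}+\frac{2^{-k}K}{1-z}.
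\]
For $k\geq1$, take $1-z=2^{-2k/3}$ and use $mK^2+K\leq K^3$. The case $k=0$ is trivial.
\end{proof}

Our main result combines the last two lemmas.

\begin{theorem}\label{thm2}
Let the MC be two-sided, with any drift, and let $\cG(G_0)\geq0$ and $0\leq G_0\leq G$. Let $\nu$ be the smallest nonzero entry of $A_0,\ldots,A_N,G$, and put
\[
C=(2/\nu)^{10Nm^2},\qquad k_0=\lceil40Nm^2\log_2(2/\nu)\rceil .
\]
The corrected iterates increase to $G$ and have the following properties.
\begin{itemize}
\item[(a)] $\|G-G_{k+1}\|\leq C^{n_k}\|G-G_k\|^{n_k+1}$ for all $k\geq0$.
\item[(b)] If $n_k\geq n\geq1$ for all $k$, then
\[
\|G-G_{k_0+j}\|\leq2^{-(n+1)^j},\qquad j\geq0 .
\]
Thus for $0<\varepsilon\leq1/2$ the error is at most $\varepsilon$ after $k_0+\lceil\log_{n+1}\log_2(1/\varepsilon)\rceil$ outer steps.
\item[(c)] If all nonzero entries of $A_0,\ldots,A_N$ are at least $\delta>0$, then $C$ and $k_0$ are bounded in terms of $m$, $N$ and $\delta$ alone.
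\end{itemize}
\end{theorem}
\begin{proof}
Monotone convergence is Theorem \ref{thm1}. Since $C=K^{10}$, applying Lemma \ref{lemorder} to the $n_k$ inner steps gives (a).

Put $\eta_k=C\|G-G_k\|$. Then (a) reads $\eta_{k+1}\leq\eta_k^{n_k+1}$. By Lemma \ref{lemglobal} and $k_0\geq40\log_2K$,
\[
\eta_{k_0}\leq K^{13}2^{-k_0/3}\leq K^{-1/3}\leq1/2 .
\]
So $\eta_{k_0+j}\leq2^{-(n+1)^j}$, and (b) follows because $C\geq1$.

For given $m$ and $N$ there are finitely many zero patterns of the blocks. Let $c(m,N)\ge1$ be the largest length of a shortest passage of type $\alpha$, taken over all patterns and all $\alpha\in\Omega$. The entry $G_\alpha$ is at least the probability of any one passage of type $\alpha$. Hence $\nu\geq\delta^{c(m,N)}$, which proves (c).
\end{proof}

\section{An Example}
Let $m=1$, $N=2$, $A_0=1-\rho/2$, $A_1=0$ and $A_2=\rho/2$, where $0<\rho<2$. The drift is $\rho$, and $G=\min\{1,(2-\rho)/\rho\}$. Write $a=G-L$ and $x=G-X$. Then $\theta=W=1$ and
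\[
V^{-1}=|1-\rho|+\rho a,\quad Q=\frac\rho2\,x(2a-x),\quad d=\frac\rho2\,VQ,\quad t=\frac{V}{1+\rho V/2}.
\]
Here $Y\geq X$, so $\sigma=td$. The errors after an uncorrected and a corrected step are
\[
G-Y=\frac{\rho x(2a-x)}{2|1-\rho|+2\rho a},\qquad
G-X^+=\frac{\rho x(2a-x)}{\rho+2|1-\rho|+2\rho a}.
\]
For $\rho=1$, $G_0=0$ and $n_k=1$, these recurrences give
\[
G-\tilde G_{k,0}=2^{-k},\qquad G-G_k=\frac1{2^{2^k}-1}.
\]
For $\rho=1$ and $n_k=n$ they give $G-G_{k+1}\sim2^{n-1}(G-G_k)^{n+1}$. The exponent in Theorem \ref{thm2}(a) therefore cannot be increased.

On the other hand, $G-Y\geq x/4$ whenever $\rho a\geq|1-\rho|$. So an uncorrected outer step with $n$ inner steps reduces the error by a factor of at most $4^n$ until the error is below $|1-\rho|/\rho$. For $1/2\leq\rho<1$ we have $\nu\geq1/4$. Letting $\rho$ tend to one shows that, for fixed $n_k=n$, the uncorrected iteration satisfies no bound of the form in Theorem \ref{thm2}(b) with $k_0$ depending only on $m$, $N$, $\nu$ and $n$. This is so even if $\rho=1$ itself is excluded.

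\section{Conclusions}
For two-sided M/G/1-type and GI/M/1-type MCs, a correction computed from the identity $\varphi(G)=\min\{1,\rho\}$ preserves the global monotone convergence of the Newton-Shamanskii iteration. It also gives order $n+1$ at every drift, with constants that do not involve $|1-\rho|$. The constants $C$ and $k_0$ are crude worst-case bounds, and the iteration does not use them. All results are for exact arithmetic. The linear systems still become ill conditioned near $G$ when $\rho$ is close to one, and we have not studied rounding errors or running times.

\end{document}
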